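# A Short Proof of Fast Tree-Sparse Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hegde, Indyk, and Schmidt showed that a length-$n$ signal can be approximately projected onto the tree-sparsity model in near-linear time. Their output has at most $ck$ nodes, and its $\ell_p$-error is within a factor $(1+\frac{1}{c-1}+\delta)^{1/p}$ of the best error achievable with $k$ nodes.**

**We give a short proof of this result, with $\delta=0$ and runtime $O(n)$. The algorithm thresholds a node score due to Binev. The analysis reads the score as the time at which a bucket of water becomes full, and then counts the water.**

## I. Introduction

The large wavelet coefficients of a piecewise smooth signal tend to form a rooted subtree. Methods that exploit this structure must solve the *tree-projection* problem: given a signal $x$ indexed by the nodes of a tree, choose a rooted subtree with $k$ nodes that leaves out as little of $x$ as possible. Exact projection by dynamic programming takes $O(nk)$ time [2].

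Hegde, Indyk, and Schmidt [1, Theorem 2] obtained a faster *bicriterion* approximation. For any $c>1$, $\delta>0$, and $1\le p<\infty$, one can find a rooted subtree with at most $ck$ nodes whose $\ell_p$-error is at most $(1+\frac1{c-1}+\delta)^{1/p}$ times the optimal $k$-node error. The runtime is
$$O\left(n\left(\log\frac k\delta+p\log\frac{x_{\max}}{x_{\min}}\right)\right),\tag{1}$$
where $x_{\max}$ and $x_{\min}$ are the largest and smallest nonzero magnitudes in $x$. Their proof first verifies a dynamic program for a Lagrangian relaxation. It then analyzes a binary search over the multiplier, which involves three exit cases, two invariants, and a lower bound on the optimum to absorb the search error.

In this paper, we prove these guarantees by way of a simpler algorithm, which makes two passes over the tree and applies one threshold. The error bound follows from a single count that compares the output with any competing subtree. No relaxation is solved and no multiplier is searched for, so $\delta$ and the dynamic range never appear.

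## II. Background

### A. Tree-Sparsity

Fix any rooted tree on $[n]$ with root $1$, and an integer $1\le k\le n$. Let $\pi(i)$ be the parent of node $i$, with $\pi(1)=0$ as a dummy index. Let $D_i$ consist of $i$ and its descendants. A *rooted subtree* is a set of nodes that contains all ancestors of its members.

As in [1], $\mathbb M_k$ is the family of rooted subtrees with $k$ nodes, and $\mathbb M_k^+$ is its closure under subsets. We read the subscript $ck$ as $\min(n,\lfloor ck\rfloor)$. Every rooted subtree with at most $ck$ nodes lies in $\mathbb M_{ck}^+$, since it can be enlarged one node at a time.

The vector $x_\Omega$ agrees with $x$ on $\Omega$ and is zero elsewhere. We write
$$E(\Omega)=\|x-x_\Omega\|_p^p=\sum_{j\notin\Omega}|x_j|^p .$$

Runtimes count operations on real numbers, including the evaluation of $|x_j|^p$, as in [1]. The only outside result we use is that the $K$-th smallest of $n$ numbers can be found deterministically in $O(n)$ time and space [3].

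### B. Earlier Approaches

The follow-up paper [4] removes the dynamic range from (1) and runs in $O(n\log n)$ time. Backurs, Indyk, and Schmidt [5] and Huang, Jin, Li, and Wang [6] achieve a factor $1+\varepsilon$ with only $k$ nodes in near-linear time. The algorithm in [6] takes linear time on complete trees for a wide range of $k$. These stronger approximation guarantees require considerably more machinery, such as approximate $(\min,+)$-convolutions.

The work closest to ours concerns adaptive mesh refinement. Building on Binev and DeVore [7], Binev [8] ranks a cell by summing reciprocal local errors along its path to the root. He shows that $N$ greedy refinements come within a factor $(N+1)/(N+1-k)$ of the best $k$ refinements. Binev, Fierro, and Veeser [9, Theorem 3] extend this to general trees and conforming meshes.

Our score is Binev's, with subtree weights as the local errors, and our approximation factor can also be deduced from those theorems. Neither the score nor the constant is new. The contribution here is the proof, together with the observation that this score gives the guarantees of [1] in linear time.

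The analysis in [8], [9] rests on two lemmas (Lemmas 6 and 7 in [9]). One is an upper bound obtained by reordering a double sum, and the other is a lower bound obtained by a strengthened induction over the tree. They are combined by splitting the leaves of the output according to their position relative to an optimal tree. The count below replaces both lemmas and the splitting.

Two familiar ideas inform it: accounting for growth in continuous time, as in Goemans and Williamson [10], and spending effort in proportion to the remaining error, as in adaptive sampling for $k$-means [11].

## III. Tree-Sparse Approximation

### A. Scoring the nodes

Alg. 1 computes the weight $s_i=\sum_{j\in D_i}|x_j|^p$ of each subtree. The score $h_i$ is the sum of the reciprocal weights on the path from the root to $i$, with $1/0=\infty$. The algorithm keeps the nodes with the lowest scores.

**Algorithm 1** (TREEFILL) Tree-sparse approximation by thresholding

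```
1: function TreeFill(x, k, c, p)
2:     for each node i, children before parents, do
3:         s_i ← |x_i|^p + Σ_{j ∈ children(i)} s_j
4:     h_0 ← 0,   K ← ⌊ck⌋ + 1
5:     for each node i, parents before children, do
6:         h_i ← h_{π(i)} + 1/s_i
7:     τ ← K-th smallest of h_1, …, h_n     (τ ← ∞ if K > n)
8:     return Ω̂ ← { i ∈ [n] : h_i < τ }
```

In line 7, equal scores are counted with multiplicity.

### B. Counting the water

**Theorem 1.** *Let $x\in\mathbb R^n$ be indexed by a rooted tree, and let $c>1$ and $1\le p<\infty$. Then* TREEFILL$(x,k,c,p)$ *uses $O(n)$ time and space, and its output is a rooted subtree $\widehat\Omega\in\mathbb M_{ck}^+$ with*
$$\|x-x_{\widehat\Omega}\|_p\le\left(1+\frac1{c-1}\right)^{1/p}\min_{\Omega\in\mathbb M_k}\|x-x_\Omega\|_p .$$

*Proof:* The two passes, the selection, and the thresholding each take linear time and space. Scores never decrease from parent to child, and at most $K-1\le ck$ of them are below $\tau$. Hence $\widehat\Omega$ is a rooted subtree in $\mathbb M_{ck}^+$.

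If $\tau=\infty$, every omitted node lies in a subtree of weight zero, so $E(\widehat\Omega)=0$. We may therefore assume $0<\tau<\infty$. Fix any $\Omega\in\mathbb M_k$.

Place an empty bucket at each node $i$, and pour water into it at rate $s_i$ during the time interval $[h_{\pi(i)},h_i)$. Call $i$ *active* during this interval. Stop at time $\tau$, and let $V$ be the total volume poured. By line 6, every bucket holds at most one unit, and each bucket with $h_i\le\tau$ holds exactly one. There are at least $K$ of the latter, so
$$V\ge ck.\tag{2}$$

The intervals along the path from the root to a node $j$ partition $[0,h_j)$. At time $t\ge0$, this path thus has exactly one active node if $t<h_j$, and none otherwise. In other words, *the sets $D_i$ of the active nodes partition $\{j:h_j>t\}$.*

For $t<\tau$, these sets cover every node outside $\widehat\Omega$. The total rate of pouring is therefore at least $E(\widehat\Omega)$, which gives
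$$V\ge\tau E(\widehat\Omega).\tag{3}$$

If $i\notin\Omega$, then all of $D_i$ lies outside $\Omega$. Since the sets $D_i$ of the active nodes are disjoint, the buckets outside $\Omega$ receive water at total rate at most $E(\Omega)$. The buckets inside $\Omega$ hold at most $k$ units together, so
$$V-k\le\tau E(\Omega).\tag{4}$$

Applying (3), (2), and (4) in turn,
$$\left(1-\frac1c\right)\tau E(\widehat\Omega)\;\le\;V-\frac Vc\;\le\;V-k\;\le\;\tau E(\Omega).$$
Divide by $(1-1/c)\tau$ and take $p$-th roots. ∎

Theorem 1 gives every guarantee of [1, Theorem 2] for all $\delta>0$ at once, with TREEFILL in place of the binary search. The output lies in the same model, the error factor is smaller, and the runtime is of the order needed to read the input. The tree may have any degrees and depth.

Linear-time selection serves only to speed up line 7. A scan with a binary heap of size $K$ takes $O(n\log K)$ time, which already meets (1) for $\delta\le1/2$. To see this, first replace $c$ by $\min(c,1+1/\delta)$. Then $K\le3k/\delta$, and the error factor is $(1+\max(\frac1{c-1},\delta))^{1/p}$.

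## IV. Numerical Example

Consider the binary tree on seven nodes in which node $i\le3$ has children $2i$ and $2i+1$. Let $p=1$, $k=3$, and $c=3/2$, so that $K=5$. For the signal in Table I, the threshold is $\tau=16/24$.

| Node $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $x_i$ | 0 | 0 | 1 | 6 | 2 | 3 | 0 |
| $s_i$ | 12 | 8 | 4 | 6 | 2 | 3 | 0 |
| $24h_i$ | 2 | 5 | 8 | 9 | 17 | 16 | $\infty$ |
| Water at time $\tau$ | 1 | 1 | 1 | 1 | 11/12 | 1 | 0 |

TABLE I. The quantities in the proof of Theorem 1.

The output is $\{1,2,3,4\}$, with error $5$. The best three-node subtree is $\{1,2,4\}$, with error $6$. Here $V=71/12$, and (2)–(4) read $V\ge9/2$, $V\ge10/3$, and $V-3\le4$.

## References

[1] C. Hegde, P. Indyk, and L. Schmidt, "A fast approximation algorithm for tree-sparse recovery," in *Proc. IEEE ISIT*, 2014.

[2] C. Cartis and A. Thompson, "An exact tree projection algorithm for wavelets," *IEEE Signal Process. Lett.*, 2013.

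[3] M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan, "Time bounds for selection," *J. Comput. Syst. Sci.*, 1973.

[4] C. Hegde, P. Indyk, and L. Schmidt, "Nearly linear-time model-based compressive sensing," in *Proc. ICALP*, 2014.

[5] A. Backurs, P. Indyk, and L. Schmidt, "Better approximations for tree sparsity in nearly-linear time," in *Proc. SODA*, 2017.

[6] L. Huang, Y. Jin, J. Li, and H. Wang, "Improved algorithms for structured sparse recovery," arXiv:1701.05674, 2017.

[7] P. Binev and R. DeVore, "Fast computation in adaptive tree approximation," *Numer. Math.*, 2004.

[8] P. Binev, "Tree approximation for hp-adaptivity," *SIAM J. Numer. Anal.*, 2018.

[9] P. Binev, F. Fierro, and A. Veeser, "Near-best adaptive approximation on conforming meshes," *Constr. Approx.*, 2023. Numbering follows arXiv:1912.13437.

[10] M. Goemans and D. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, 1995.

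[11] A. Aggarwal, A. Deshpande, and R. Kannan, "Adaptive sampling for k-means clustering," in *Proc. APPROX*, 2009.
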